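# Differentially Private Learning of Gaussian Multi-Index Models: Minimax Rates at the Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-index models are a standard setting for the theory of feature learning. Without privacy, a Gaussian multi-index model in dimension $d$ with generative leap exponent $k\ge2$ is learnable in polynomial time from about $d^{k/2}$ samples, and low-degree lower bounds indicate that this is optimal. We show that differential privacy adds only its information-theoretic cost to this threshold. For every link, our polynomial-time algorithm recovers the index space to error $\alpha$ from $\tilde O(d^{k/2}+d/\alpha^2+d/(\alpha\varepsilon))$ samples. It needs neither the link nor a warm start. For even $k$ it satisfies pure $\varepsilon$-differential privacy. For odd $k$ it satisfies $(\varepsilon,\delta)$-differential privacy with $\tilde O(d\log(1/\delta)/\varepsilon)$ further samples. A minimax lower bound shows that both terms involving $\alpha$ are necessary at every leap, up to logarithmic factors.

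*Keywords:* multi-index model, differential privacy, generative exponent, sum of squares.

## 1 Introduction

### 1.1 Gaussian Multi-Index Models

A basic question in learning theory is how much data is needed to find a few relevant features among many. Let $x\sim N(0,I_d)$ and let $Y$ be a real response such that
$$Y\perp\!\!\!\perp x\mid B^\top x,\tag{1.1}$$
where $B\in\mathbb R^{d\times r}$ has orthonormal columns and $r$ is fixed. The law $\mathsf P$ of $(z,Y)$, with $z=B^\top x$, is the *link*. We wish to estimate the *index space* $U=\mathrm{span}(B)$ from $n$ independent records without knowing $\mathsf P$.

Sliced inverse regression (Li, 1991) succeeds when the first conditional moments of $x$ given $Y$ span $U$. In general, higher moments are needed. Damian et al. (2024) and Damian, Lee and Bruna (2025) identified the relevant order, the *generative leap exponent* $k^\star$. They showed that $O(d^{\max(1,k^\star/2)})$ samples suffice in polynomial time, while low-degree tests fail with $d^{k^\star/2-\gamma}$ samples for any $\gamma>0$. Polynomial and ReLU-network links have $k^\star\le2$, and the parity of $r$ signs has $k^\star=r$.

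### 1.2 Differential Privacy

Differential privacy (DP; Dwork et al., 2006) limits the influence of each record on the output of an algorithm. Estimating $d$ parameters to error $\alpha$ under DP typically costs $d/(\alpha\varepsilon)$ additional samples. An efficient private learner for (1.1) therefore faces two costs, and we ask how they combine.

Running a non-private learner on disjoint blocks and aggregating the results (Nissim et al., 2007) needs at least order $1/\varepsilon$ blocks, hence $d^{k^\star/2}/\varepsilon$ samples. The best one could hope for is the sum $d^{k^\star/2}+d/\varepsilon$. This is not automatic. The informative moment tensor has $d^{k^\star}$ entries, and privacy can create computational gaps of its own (Chen, Ding, Majid and McKelvie, 2026).

### 1.3 Related Work and Our Contributions

The closest result on this problem is by Xia, Zhang and Cai (2024). They treat the case where first moments span $U$, and they allow an unknown covariance. They obtain squared error $\tilde O(d/n+d^2/(n\varepsilon)^2)$ under approximate DP from a warm start, and their initializer needs order $d^{3/2}/\varepsilon$ samples. Private PCA (Liu et al., 2022) concerns second moments. Robust estimators can often be made private (Hopkins et al., 2023), but the robust single-index algorithm of Das et al. (2026) covers only known links of generative exponent at most two.

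The closest work in technique is by Chen, Sridharan and Steurer (2026). By sketching convex relaxations, they obtain efficient pure-DP algorithms whose privacy cost scales with the intrinsic dimension. They treat block models, MaxCut, and sparse and list-decodable means, and they also amplify privacy by Gaussian smoothing. They do not treat index models. To our knowledge, no efficient learner with the additive cost was known for general links at any leap.

We prove that the two costs add for every Gaussian multi-index model. The following sample sizes suffice in polynomial time, up to logarithmic factors.

| Leap bound | Privacy | Samples for error $\alpha$ |
|---|---|---|
| $k$ even | $\varepsilon$-DP | $d^{k/2}+d/\alpha^2+d/(\alpha\varepsilon)$ |
| $k\ge3$ odd | $(\varepsilon,\delta)$-DP | $d^{k/2}+d/\alpha^2+d/(\alpha\varepsilon)+d\log(1/\delta)/\varepsilon$ |

The proof has three main steps.

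1. We build convex functions of low sensitivity that measure the distance from a candidate to a moment tensor.
2. We run a log-concave exponential mechanism over $d\times d$ matrices. A Gaussian base measure gives mass $e^{-\tilde O(d)}$ to an operator-norm ball around the target, so the privacy cost is $d$ rather than $d^2$.
3. At odd orders our sensitivity is larger by a factor $d^{1/4}$. We keep the sampled matrix secret and release only a noisy sketch of it. The sketch turns the tensor into one of even order, and the noise can then be halved repeatedly.

Several ingredients come from earlier work. Slicing is due to Li (1991). Appending learned directions to the label follows Damian, Lee and Bruna (2025) and Diakonikolas et al. (2025). Sum-of-squares scores for the exponential mechanism (McSherry and Talwar, 2007) were introduced by Hopkins, Kamath and Majid (2022), and Gaussian regularization of that mechanism is studied by Gopi et al. (2022). Privacy amplification through couplings appears in Feldman et al. (2018) and Balle et al. (2019). The Cauchy–Schwarz step for odd tensors is from Hopkins, Shi and Steurer (2015) and Barak and Moitra (2016).

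### 1.4 Notation

The integers $r$ and $k$ are fixed. We assume $n\ge d\ge2r$ with $n$ large, and $0<\varepsilon<1$. Put $\ell=\log n$. Constants $C$ depend only on $(r,k)$. We write $a\lesssim b$ if $a\le C\ell^Cb$, so **this symbol hides logarithms**. The hypothesis $n\gg a$ means $n\ge C\ell^Ca$ for a sufficiently large $C$. "With high probability" (w.h.p.) means with probability $1-O(n^{-3})$.

The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The projection onto $U$ is $P$. For $V\in\mathbb R^{d\times r}$ with orthonormal columns, the loss is $L(V,B)=\|VV^\top-BB^\top\|_F^2$.

Let $S$ be a symmetric tensor of order $a$. Then $S[w^j]$ is its contraction with $j$ copies of $w$, and $S|_E$ is its projection onto $E^{\otimes a}$. Its $d\times d^{a-1}$ unfolding is $\mathrm{Mat}(S)$. For a family $S=(S_b)$, put
$$M(S)=\sum_b\mathrm{Mat}(S_b)\mathrm{Mat}(S_b)^\top.$$
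By equivalence of norms, there is $C_0=C_0(r,k)\ge1$ such that, for $a\le k$ and $\dim E=r$,
$$\|S|_E\|_F\le C_0\max_{v\in E,\,|v|=1}|\langle S,v^{\otimes a}\rangle|.\tag{1.2}$$
The unit sphere of $E$ has a net $\mathcal N(E)$ of size at most $C$ on which (1.2) holds with $2C_0$.

## 2 Preliminaries

### 2.1 Generative Leap and Kernel Matrices

Let $\psi_q$ be the orthonormal Hermite polynomial of degree $q$. Let $\Psi_q(x)$ be the symmetric tensor with $\langle\Psi_q(x),v^{\otimes q}\rangle=\psi_q(v^\top x)$ for all unit $v$.

**Definition 1 (Generative Leap).** $k^\star$ is the least $k$ with the following property. For every subspace $A\subsetneq\mathbb R^r$, there are $1\le q\le k$ and a unit vector $a\perp A$ such that $\mathbb E[\psi_q(a^\top z)\mid Y,P_Az]$ is not almost surely zero.

Appendix C checks that this agrees with the definition of Damian, Lee and Bruna (2025).

Our subroutines act on *sliced records* $(x,\tilde y)$. Here $x\sim N(0,I_d)$, $\tilde y\in\{1,\dots,H\}$ with $H\le\ell^{2r}$, and $\tilde y$ depends on $x$ only through its projection onto an $r$-dimensional space $U$. Define
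$$\Lambda_{q,h}=\mathbb E[\mathbf 1\{\tilde y=h\}\Psi_q(x)],\qquad M_q=M\big((\Lambda_{q,h})_{h\le H}\big).$$
We call $M_q$ the *kernel matrix of order $q$*. We have $\Lambda_{q,h}\in U^{\otimes q}$, so $M_q$ has rank at most $r$. Bessel's inequality gives $\|\Lambda_{q,h}\|_F^2\le\mathbb P(\tilde y=h)$, so $\mathrm{Tr}M_q\le1$.

### 2.2 Differential Privacy

**Definition 2 (Differential Privacy).** Two data sets are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P\{\mathcal A(D)\in E\}\le e^\varepsilon\mathbb P\{\mathcal A(D')\in E\}+\delta$ for all neighbors $D,D'$ and all events $E$. When $\delta=0$ we say $\varepsilon$-DP.

Each subroutine call uses its own batch of records. If every call is $(\varepsilon,\delta)$-DP in its batch for all values of the earlier outputs, then so is the whole algorithm. There are at most $\ell^{2r+1}$ calls. When analyzing one call we therefore write $n$ for its batch size, which changes only factors hidden by $\lesssim$.

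We use the sampler of Bassily, Smith and Thakurta (2014). Given a convex Lipschitz function $f$ on a cube, it outputs a point whose law is within a factor $e^{\pm1/n}$ of the density proportional to $e^{-f}$. Its time is polynomial in $n$, the dimension, the diameter and the Lipschitz constant. It walks on a grid and needs values of $f$ only to inverse-polynomial accuracy (see also Hopkins, Kamath and Majid, 2022). To keep all inputs polynomially bounded, we replace any $x_i$ with $|x_i|>n$ by zero. W.h.p. this changes no record.

### 2.3 Pseudo-Expectations

A *pseudo-expectation* $\tilde{\mathbb E}$ is a linear functional on polynomials of degree at most $8k$ in $v\in\mathbb R^d$. It satisfies $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$, and it vanishes on multiples of $|v|^2-1$. In Section 4 there are further variables $s_1,\dots,s_n$, and it also vanishes on multiples of $s_i^2-s_i$.

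Evaluation at a feasible point is a pseudo-expectation. The Cauchy–Schwarz inequality holds, and in particular $|\tilde{\mathbb E}\langle S,v^{\otimes a}\rangle|\le\|S\|_F$. Nonnegative univariate polynomials are sums of squares, so $\tilde{\mathbb E}$ respects univariate inequalities of admissible degree. Optimization over pseudo-expectations is a semidefinite program of polynomial size.

## 3 Private Learning with an Even Leap

### 3.1 Minimax Lower Bound under Privacy

We first identify the rate to aim for. The bound applies to both parities. Take $r=1$, $B=w$, and
$$\mathbb P(Y=\pm1\mid x)=\tfrac12\{1\pm f(w^\top x)\},\qquad f\in C^1,\quad|f|\le\tfrac12,\quad|f'|\le1.\tag{3.1}$$

**Theorem 1.** For each $k\ge1$, some link (3.1) has $k^\star=k$. There is an absolute constant $c>0$ such that, for every link (3.1), $d\ge1024$ and $\delta\le1/n$, every $(\varepsilon,\delta)$-DP estimator $\hat w$ satisfies
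$$\sup_w\mathbb E\,L(\hat w,w)\ge c\min\Big\{1,\ \frac dn+\frac{d^2}{n^2\varepsilon^2}\Big\}.$$

The proof uses the score attack of Cai, Wang and Zhang (2023), which Xia, Zhang and Cai (2024) applied to index-space estimation with a linear link.

### 3.2 Private Estimation of Kernel Matrices

**Definition 3 (Discrepancy).** Let $\Gamma\in U^{\otimes a}$ be symmetric and let $\Delta\ge1/n$. A $(\Delta,\tau)$-*discrepancy* for $\Gamma$ is a convex function $R_D(S)$ of a symmetric tensor $S$, defined at least for $\|S\|_F\le2$, with two properties.

1. $|R_D(S)-R_{D'}(S)|\le\Delta$ for all $S$ and all neighbors $D,D'$.
2. W.h.p., $R_D(\Gamma)\le\tau$, and $R_D(S)\ge|\langle S-\Gamma,v^{\otimes a}\rangle|-\tau$ for all $S$ and all unit $v\in U$.

Fix $1\le a\le q\le k$, a slice $h$ and a unit vector $w$. Put
$$m=\lceil a/2\rceil,\qquad g(z)=1+z^{2m},\qquad\bar g=1+(2m-1)!!,\qquad z_i=v^\top x_i,\qquad\chi_i=\mathbf 1\{\tilde y_i=h\},$$
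$$f_i(v)=\chi_i\mathbf 1\{|w^\top x_i|\le\ell\}\,\langle\Psi_q(x_i),w^{\otimes(q-a)}\otimes v^{\otimes a}\rangle.$$
With $A=C\ell^k$ for a large $C$, define
$$R_D(S)=\max_{\pm}\max_{\tilde{\mathbb E}}\Big\{\frac1n\sum_{i=1}^n\min\big(2Ag(\ell),\ \tilde{\mathbb E}[Ag(z_i)\pm f_i]\big)-A\bar g\mp\tilde{\mathbb E}\langle S,v^{\otimes a}\rangle\Big\}.\tag{3.2}$$
The term $Ag(z_i)$ makes each summand nonnegative. Clipping from above then bounds the sensitivity and keeps the inner problem concave.

**Lemma 1.** If $n\ge d^m$, then (3.2) is a discrepancy for $\Lambda_{q,h}[w^{q-a}]$ with $\Delta\lesssim1/n$ and $\tau\lesssim\sqrt{d^m/n}$. Both properties hold for all symmetric $S$, and the second holds for all unit $v\in\mathbb R^d$.

Algorithm 1 turns discrepancies into a matrix estimate. Its potential $J_D$ is convex and is evaluated by convex optimization.

> **Algorithm 1: Matrix Mechanism**
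>
> **Input:** discrepancies $R_{D,1},\dots,R_{D,N}$ and accuracy $\theta\in(0,1)$.
>
> 1. Put $\xi=\theta^2/200$, $\kappa=8d\ell/\xi^2$ and $\beta=10\kappa/\xi$.
> 2. Define
> $$J_D(Q)=\min_{S,Z:\ M(S)\preceq Z,\ \mathrm{Tr}Z\le4}\Big\{10C_0\sum_bR_{D,b}(S_b)+\mathrm{Tr}Z+\|Q-Z\|\Big\}.$$
> 3. Sample a symmetric $Q$ with entries in $[-5,5]$ from the density proportional to $\exp\{-\beta J_D(Q)-\kappa\|Q\|_F^2/2\}$.
>
> **Output:** $Q$.

**Lemma 2.** Suppose $N\lesssim1$ and $1/\theta\lesssim1$. Let $Q,Q'$ be the outputs on neighboring data sets. Convexity and property 1 of Definition 3 alone imply:

(a) The absolute log-likelihood ratio between $Q$ and $Q'$ is $\lesssim d\Delta$.

(b) There is a coupling under which $\|Q-Q'\|_F\lesssim\sqrt d\,\Delta$ almost surely.

Suppose also that the inputs are $(\Delta,\tau)$-discrepancies for $\Gamma=(\Gamma_b)$, with $\mathrm{Tr}M(\Gamma)\le4$ and $C_0N\tau\le\xi$. Then:

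(c) W.h.p., $\|Q-M(\Gamma)\|\le\theta$.

Part (b) is needed only in Section 4. For vectors, a uniform base measure suffices.

**Lemma 3.** Take $a=1$ in (3.2), and sample $\hat\zeta\in[-1,1]^d$ from the density proportional to $\exp\{-\varepsilon R_D/(4\Delta)\}$. If $n\gg d/\varepsilon$, this is $\varepsilon$-DP, and w.h.p.
$$\big|\hat\zeta-\Lambda_{q,h}[w^{q-1}]\big|\lesssim\rho_n:=\sqrt{d/n}+d/(n\varepsilon).$$

### 3.3 Algorithm for Even Leaps

Divide $(-\pi/2,\pi/2)$ into $2^b$ equal intervals and take their preimages under $\arctan$. A *cell of level $b$* in $\mathbb R^{j+1}$ is a product of $j+1$ such preimages. Cells are our slices, and they do not depend on the data.

Algorithm 2 finds one direction per stage. The kernel matrices supply rough candidates, and Lemma 3 refines them.

> **Algorithm 2: Private Index-Space Recovery**
>
> **Input:** the records, $r$, $k$ and the privacy parameters. Put $\eta=\ell^{-4r-2}$ and let $V_0$ be empty.
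>
> For $j=0,\dots,r-1$:
>
> 1. Let $V_\perp$ be an orthonormal basis of $\mathrm{span}(V_j)^\perp$. Map each record to $(V_\perp^\top x,\tilde y)$, where $\tilde y$ indexes the cell of level $\lceil\log_2\ell\rceil$ containing $(Y,V_j^\top x)$.
> 2. For $q=1,\dots,k$, estimate $M_q$ by Algorithm 1 with $\theta=\eta$, using (3.2) with $a=q$ for every slice. Let $E_q$ be the span of the top $r$ eigenvectors of the estimate.
> 3. For every $q$, every slice $h$ and every $w\in\mathcal N(E_q)$, estimate $\Lambda_{q,h}[w^{q-1}]$ as in Lemma 3.
> 4. Take the longest estimate $\hat\zeta$. Append $V_\perp\hat\zeta/|\hat\zeta|$ to $V_j$ to form $V_{j+1}$.
>
> **Output:** $V_r$.

### 3.4 Privacy Guarantee and Upper Bound

**Lemma 4 (Privacy of Algorithm 2).** If $k$ is even and $n\gg d^{k/2}+d/\varepsilon$, then Algorithm 2 is $\varepsilon$-DP and runs in polynomial time on every input.

**Theorem 2 (Convergence of Algorithm 2).** Under the conditions of Lemma 4, let $\mathsf P$ be any link with $k^\star\le k$, and let $n\ge n_0(\mathsf P,k)$. With probability at least $1-n^{-2}$,
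$$L(V_r,B)\lesssim\frac dn+\frac{d^2}{n^2\varepsilon^2}.\tag{3.3}$$

The link enters only through $n_0$, which does not depend on $d$, $B$ or $\varepsilon$. No smoothness or label noise is assumed. The case $k^\star=1$ is covered by $k=2$. Since $L\le2r$, the bound also holds in expectation, and it matches Theorem 1 up to logarithmic factors.

## 4 Private Learning with an Odd Leap

### 4.1 A Discrepancy of Odd Order

Now let $k=2m+1\ge3$. Lemma 1 would need $d^{(k+1)/2}$ samples at order $k$. We instead let the relaxation discard records, and we penalize any resulting deficit in the moment of order $2m$.

With $g$, $\bar g$, $z_i$ and $\chi_i$ defined as before for this $m$, put $\Theta=n^{-1}\sum_is_ig(z_i)-\bar g$. For $\tau\in(0,1]$, define
$$R_D(S)=\max\Big\{0,\ \max_{\tilde{\mathbb E}}\tilde{\mathbb E}\Big[\frac1n\sum_is_i\chi_i\psi_k(z_i)-\langle S,v^{\otimes k}\rangle-\frac{\sqrt d}{\tau}\Theta^2\Big]\Big\}.\tag{4.1}$$
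The inner maximum is subject to $\tilde{\mathbb E}[s_ig(z_i)^2]\le g(\ell)^2$ for every $i$.

**Lemma 5.** If $n\ge d^{k/2}/\tau^2$, then (4.1) is a $(\Delta,\tau')$-discrepancy for $\Lambda_{k,h}$ with $\Delta\lesssim d^{1/4}/(n\sqrt\tau)$ and $\tau'\lesssim\tau$.

We always take $\tau=\ell^{-C}$, small enough for Lemma 2(c). Releasing the output of Algorithm 1 directly then costs $d^{5/4}/\varepsilon$ samples. The next algorithm removes the extra factor $d^{1/4}$.

### 4.2 Algorithm for Odd Leaps

Suppose we hold a unit signal vector plus Gaussian noise of level $\sigma$ in each coordinate. Contracting $\Lambda_{k,h}$ with it gives a tensor of even order. For $d^{-1/2}\le\sigma\le d^{-1/4}$, Lemma 1 handles that tensor with about $d^{k/2}$ samples and sensitivity about $\sigma\sqrt d/n$. By Lemma 2(b), the next matrix estimate moves by about $\sigma d/n$ between neighbors. Noise of level $\sigma/2$ hides this movement once $n$ is about $d/\varepsilon$.

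Set
$$T=1+\lceil\tfrac14\log_2d\rceil,\quad\theta=\frac{\eta}{6rT},\quad K=\Big\lceil\frac{\ell^3}{\theta^2}\Big\rceil,\quad\sigma_t=\theta2^{-t}d^{-1/4},\quad\omega_t=\ell(1+\sigma_t\sqrt d).$$
Let $\mathrm{ramp}(u)$ be $0$ for $u\le\theta$, $1$ for $u\ge2\theta$, and linear in between. It acts on symmetric matrices through their eigenvalues.

> **Algorithm 3: Kernel Matrix of Odd Order**
>
> **Input:** $T+1$ batches of sliced records. Every call to Algorithm 1 uses accuracy $\theta$ and a new batch.
>
> Obtain $Q_0$ from Algorithm 1, using (4.1) for every slice. For $t=0,\dots,T-1$:
>
> 1. Put $F_t=\mathrm{ramp}(Q_t)$ and $W_t=F_tG_t+\sigma_tG_t'$, where $G_t,G'_t\in\mathbb R^{d\times K}$ have independent $N(0,1/K)$ entries.
> 2. Discard $Q_t,F_t,G_t,G_t'$. Shrink each column of $W_t$ to length at most $\omega_t$.
> 3. For each slice $h$ and column $u$ of $W_t$, form $S\mapsto|u|R_D(S/|u|)$, where $R_D$ is (3.2) with $q=k$, $a=k-1$ and $w=u/|u|$.
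> 4. Obtain $Q_{t+1}$ from Algorithm 1 with these discrepancies.
>
> **Output:** $Q_T$.

### 4.3 Privacy Guarantee and Upper Bound

**Lemma 6 (Privacy and Accuracy of Algorithm 3).** Let $0<\delta\le1/2$ and $n\gg d^{k/2}+d\log(1/\delta)/\varepsilon$. Then Algorithm 3 is $(\varepsilon,\delta)$-DP, and w.h.p. $\|Q_T-M_k\|\le\eta$.

**Theorem 3 (Convergence for Odd Leaps).** Let $k\ge3$ be odd. In step 2 of Algorithm 2, use Algorithm 3 for $q=k$. Under the conditions of Lemma 6, the resulting algorithm is $(\varepsilon,\delta)$-DP and runs in polynomial time on every input. For every link with $k^\star\le k$ and $n\ge n_0(\mathsf P,k)$, it satisfies (3.3) with probability at least $1-n^{-2}$.

If $Q_0$ is used in place of $Q_T$, the same conclusions hold with pure $\varepsilon$-DP whenever $n\gg d^{k/2}+d^{5/4}/\varepsilon$.

The parameter $\delta$ affects the sample threshold but not the rate (3.3). At constant accuracy, the non-private sample size $\tilde O(d^{k/2})$ thus supports $\varepsilon$ as small as $d^{1-k/2}$, up to logarithms, for either parity.

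## 5 Conclusion and Discussion

For Gaussian multi-index models, the private minimax rate is attainable in polynomial time from the non-private computational threshold onward, up to logarithms. Theorem 1 is unconditional. The necessity of $d^{k^\star/2}$ rests on the existing low-degree evidence, as it does without privacy.

The logarithmic powers and the degree of the running time depend on $(r,k)$ and have not been optimized. The constant $n_0$ comes from a compactness argument. We leave open the case of unknown covariance, and whether the term $d^{5/4}/\varepsilon$ can be removed under pure DP at odd leaps.

## A Proof of the Minimax Lower Bound

*Proof of Theorem 1.* Let $b$ be a smooth compactly supported function with $\int b\ne0$, and let $\Phi$ be the normal distribution function. For small $c'>0$, the function $f=c'b^{(k)}/\Phi'$ satisfies (3.1). Integration by parts shows that $\mathbb E[Y\psi_q(z)]=c'\int b^{(k)}\psi_q$ vanishes for $q<k$ but not for $q=k$. Hence $k^\star=k$.

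For the lower bound, put $a=1/(2\sqrt d)$ and $w(u)=(u,\sqrt{1-|u|^2})$ for $u\in[-a,a]^{d-1}$. Let $\hat u$ minimize $L(\hat w,w(\cdot))$ over this cube. All the vectors $w(u)$ have positive inner products, so
$$|\hat u-u|^2\le L(w(\hat u),w(u))\le4L(\hat w,w(u)).$$
Give $u$ the prior density $p(u)=\prod_ja^{-1}\cos^2(\pi u_j/2a)$, for which $\mathbb E|\nabla\log p|^2\le4\pi^2d^2$. Put $\rho^2=\mathbb E|\hat u-u|^2$. We may assume $\rho\le1/20$.

The score of record $i$ is
$$\mathsf s_i=\frac{Y_if'(w^\top x_i)}{1+Y_if(w^\top x_i)}\,Dw(u)^\top x_i.$$
It is centered. Since $\|Dw\|\le2$, we have $|\mathsf s_i|\le4|x_i|$ and $\mathbb E\langle\mathsf s_i,y\rangle^2\le16|y|^2$ for fixed $y$. Put $A_i=\langle\hat u-u,\mathsf s_i\rangle$. Differentiating the likelihood and integrating by parts in $u$ gives
$$\sum_i\mathbb EA_i=\mathbb E\,\mathrm{div}_u\mathbb E[\hat u\mid u]=d-1-\mathbb E\langle\hat u-u,\nabla\log p\rangle\ge d-1-2\pi\rho d\ge d/2.$$
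By Cauchy–Schwarz the left side is at most $4\rho\sqrt{nd}$. Hence $\rho^2\ge d/(64n)$.

Define $A_i'$ by keeping $\mathsf s_i$ and computing $\hat u$ with record $i$ resampled. Then $\mathbb EA_i'=0$ and $\mathbb E|A_i'|\le4\rho$. Given $u$ and both data sets, $A_i$ and $A_i'$ are bounded by $|\mathsf s_i|$. Applying DP to their positive and negative parts gives
$$\mathbb EA_i\le2\varepsilon\,\mathbb E|A_i'|+2\delta\,\mathbb E|\mathsf s_i|\le8\varepsilon\rho+8\delta\sqrt d.$$
Thus $d/2\le8n\varepsilon\rho+8\sqrt d$, and so $\rho\ge d/(32n\varepsilon)$. ∎

## B Proofs for the Kernel Matrix Estimator

*Proof of Lemma 1.* The function $R_D$ is a maximum of affine functions of $S$. It is therefore convex, and it is 1-Lipschitz.

*Sensitivity.* Modulo $|v|^2=1$,
$$f_i(v)=\sum_{j+l\le a}c_{jl}(x_i,\tilde y_i)\,(w^\top v)^lz_i^j,\qquad|c_{jl}|\le C\ell^k.$$
Write $j=j_1+j_2$ with $j_1,j_2\le m$. The inequalities
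$$\pm(w^\top v)^lz_i^j\le\tfrac12\big\{(w^\top v)^{2l}z_i^{2j_1}+z_i^{2j_2}\big\}\le\tfrac12\big\{z_i^{2j_1}+z_i^{2j_2}\big\}\le g(z_i)$$
hold as sums of squares modulo $|v|^2=1$. Hence $\tilde{\mathbb E}[Ag(z_i)\pm f_i]\ge0$ for every possible record. Each summand of (3.2) lies in $[0,2Ag(\ell)]$, so we may take $\Delta=2Ag(\ell)/n$.

*Upper bound.* Let $\Gamma=\Lambda_{q,h}[w^{q-a}]$. By Bessel's inequality, the cutoff $|w^\top x_i|\le\ell$ changes the mean tensor by $O(1/n)$ in Frobenius norm. Drop the minimum in (3.2) and apply Lemma E.1(b) to each monomial. This gives $R_D(\Gamma)\lesssim\sqrt{d^m/n}$.

*Lower bound.* Take $\tilde{\mathbb E}$ to be evaluation at a unit vector $v$. Clipping is inactive when $|z_i|\le\ell$, so each summand has mean $A\bar g\pm\langle\Gamma,v^{\otimes a}\rangle+O(1/n)$. Apply Hoeffding's inequality on a net of the sphere with mesh $n^{-C}$, whose log-size is $\lesssim d$. The summands have Lipschitz constants polynomial in $n$, so the deviation is $\lesssim\sqrt{d/n}$ for all unit $v$. Maximizing over the sign finishes the proof. ∎

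*Proof of Lemma 2.* The constraint $M(S)\preceq Z$ is convex, so $J_D$ is convex. It is 1-Lipschitz in operator norm, and $|J_D-J_{D'}|\le10C_0N\Delta$.

Let $\mu_D$ be the exact target law. Including the sampling error, the laws of $Q$ and $Q'$ are both within a factor $e^{\pm\varepsilon_0}$ of $\mu_D$, where
$$\varepsilon_0=20\beta C_0N\Delta+1/n\lesssim d\Delta.$$
This proves (a). The law $\mu_D$ is $\kappa$-strongly log-concave in Frobenius norm. Apply Lemma E.3 twice and glue the couplings. This gives $\|Q-Q'\|_F\le8\varepsilon_0/\sqrt\kappa$, which proves (b).

For (c), work on the event in property 2 and write $M=M(\Gamma)$. The choice $(S,Z)=(\Gamma,M)$ shows that $J_D(Q)\le\mathrm{Tr}M+11\xi$ whenever $\|Q-M\|\le\xi$. This ball lies in the sampling cube.

Let $G$ be a symmetric matrix with density proportional to $e^{-\kappa\|G\|_F^2/2}$. Then $\mathbb E\|G\|\le\sqrt{2d/\kappa}\le\xi/2$. By symmetry of the ball, Jensen's inequality and Markov's inequality,
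$$\mathbb P(\|G-M\|\le\xi)\ge e^{-\kappa\|M\|_F^2/2}\,\mathbb P(\|G\|\le\xi)\ge\tfrac12e^{-8\kappa}.$$
Consequently $\mu_D\{J_D>\mathrm{Tr}M+12\xi\}\le2e^{8\kappa-\beta\xi}=2e^{-2\kappa}$. So w.h.p. $J_D(Q)\le\mathrm{Tr}M+12\xi$.

Let $(S,Z)$ attain $J_D(Q)$. Put
$$e^2=\sum_b\|S_b|_U-\Gamma_b\|_F^2,\qquad Z_1=PZP-M(S|_U),\qquad Z_2=(I-P)Z(I-P).$$
Both matrices are positive semidefinite, because $PZP\succeq PM(S)P\succeq M(S|_U)$. The families $S|_U$ and $\Gamma$ have Frobenius norm at most 2, so $M(S|_U)-M$ has nuclear norm at most $4e$. By (1.2), $C_0\sum_bR_{D,b}(S_b)\ge e-\xi$. Substituting these facts into the bound on $J_D(Q)$ gives
$$6e+\mathrm{Tr}Z_1+\mathrm{Tr}Z_2+\|Q-Z\|\le22\xi.$$
The off-diagonal block of $Z$ has norm at most $\sqrt{4\|Z_2\|}$. Therefore $\|Q-M\|\le22\xi+\sqrt{88\xi}\le\theta$. ∎

*Proof of Lemma 3.* The privacy loss is at most $\varepsilon/2+2/n\le\varepsilon$. Let $\zeta$ be the target, so $|\zeta|\le1$. The points of the cube within $n^{-2}$ of $\zeta$ in every coordinate have relative volume at least $(2n^2)^{-d}$. On them, $R_D\le\tau+1/n$ w.h.p. Hence w.h.p. $R_D(\hat\zeta)\le\tau+1/n+Cd\ell\Delta/\varepsilon$. Lemma 1 gives $|\hat\zeta-\zeta|\le R_D(\hat\zeta)+\tau$. ∎

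## C Proof of the Upper Bound for Even Leaps

### C.1 Persistence of the Signal

We first compare the definitions of $k^\star$. Let $k(A)$ be the least admissible $q$ for $A$ in Definition 1. Damian, Lee and Bruna (2025) start from $A_0=\{0\}$. They obtain $A_{i+1}$ by adding the span of the conditional Hermite tensor of order $k(A_i)$ of $P_{A_i^\perp}z$ given $(Y,P_{A_i}z)$. Their exponent is $\max_ik(A_i)$, which is at most ours.

Conversely, given a proper subspace $A$, choose $i$ with $A_i\subseteq A$ and $A_{i+1}\not\subseteq A$. In a basis adapted to $A_i\subseteq A$, that tensor has a nonzero entry with $q\ge1$ indices in $A^\perp$. Conditioning first on $(Y,P_Az)$ shows that $k(A)\le q\le k(A_i)$. So the two definitions agree.

**Lemma C.1.** There are $\lambda,\alpha_*>0$ and $b_0$, depending only on $\mathsf P$, with the following property. Suppose $V$ has $j<r$ orthonormal columns and $\|(I-P)V\|_F\le\alpha_*$. Then some $1\le q\le k^\star$, unit vector $u\perp V$ and cell $\mathcal I$ of level at most $b_0$ satisfy
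$$\big|\mathbb E[\mathbf 1\{(Y,V^\top x)\in\mathcal I\}\,\psi_q(u^\top x)]\big|\ge\lambda.$$

*Proof.* Otherwise, take counterexamples $(B_i,V_i)$ for $\lambda=\alpha_*=1/i$ and $b_0=i$, in any dimensions. Along a subsequence, $j$ is constant and $O_i=B_i^\top V_i$ converges to a matrix $O$ with orthonormal columns. Jointly with $(z,Y)$, we can represent $V_i^\top x$ as $O_i^\top z+(I-O_i^\top O_i)^{1/2}z'$, with $z'$ an independent standard Gaussian vector. This converges almost surely to $O^\top z$.

Apply Definition 1 to $\mathrm{span}(O)$. The cells form nested partitions that generate the Borel sets. Hence some cell $\mathcal I$, order $q\le k^\star$ and unit vector $a\perp O$ satisfy $\mathbb E[\mathbf 1\{(Y,O^\top z)\in\mathcal I\}\psi_q(a^\top z)]\ne0$.

Choose unit vectors $a_i\perp O_i$ with $a_i\to a$, and put $u_i=B_ia_i\perp V_i$. The $Y$ coordinate is unchanged along the sequence, and boundaries of boxes are null for $O^\top z$. By dominated convergence, the corresponding expectations tend to a nonzero limit. This is a contradiction. ∎

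The next lemma shows that errors in $V$ create only a proportional error in the next direction.

**Lemma C.2.** In stage $j$ of Algorithm 2, put $\alpha_j=\|(I-P)V_j\|_F$. For every $q$, $h$ and unit vector $w$,
$$\big|(I-P)V_\perp\Lambda_{q,h}[w^{q-1}]\big|\le(1+\sqrt r)\,\alpha_j.$$

*Proof.* Write $V=V_j$ and $\bar w=V_\perp w$. Let the slice be $\mathcal I_0\times\mathcal I_1$, and put
$$\chi(x)=\mathbb P(Y\in\mathcal I_0\mid B^\top x)\,\mathbf 1\{V^\top x\in\mathcal I_1\},\qquad y=\mathbb E[\chi(x)\Psi_q(x)][\bar w^{q-1}].$$
Then $|y|\le1$ and $V_\perp\Lambda_{q,h}[w^{q-1}]=(I-VV^\top)y$.

Fix a unit vector $b\perp U$. Then $|V^\top b|\le\alpha_j$, so $|b^\top VV^\top y|\le\alpha_j$. Differentiating the shifted Gaussian density gives
$$\sqrt q\,b^\top y=\frac{d}{ds}\Big|_{s=0}\mathbb E[\chi(x+sb)\,\psi_{q-1}(\bar w^\top x)].$$
The shift leaves $B^\top x$ unchanged. It changes the indicator of the box $\mathcal I_1$ with probability at most $|s|\sqrt r\,\alpha_j$. That event depends only on $V^\top x$, which is independent of $\bar w^\top x$. Since $\mathbb E|\psi_{q-1}|\le1$, we get $|b^\top y|\le\sqrt r\,\alpha_j$. ∎

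### C.2 Proofs of Lemma 4 and Theorem 2

*Proof of Lemma 4.* By Lemmas 1 and 2(a), each call in step 2 has privacy loss $\lesssim d/n$, hence at most $\varepsilon$. Step 3 is private by Lemma 3. The batches are disjoint, so the whole algorithm is $\varepsilon$-DP. All sampled densities are log-concave on cubes and have polynomial Lipschitz constants, whatever the data. Their potentials are evaluated by convex programs of polynomial size. ∎

*Proof of Theorem 2.* We show by induction that $\alpha_j\lesssim\rho_n$ w.h.p., starting from $\alpha_0=0$. Since $n\gg d/\varepsilon$, the induction hypothesis gives $\alpha_j\le1/\ell\le\alpha_*$ for $n\ge n_0$.

Condition on $V_j$. The part of $x$ orthogonal to $U+\mathrm{span}(V_j)$ is independent of $Y$ and the rest of $x$. So step 1 produces sliced records in dimension $d-j$, for any $r$-dimensional space containing $V_\perp^\top U$.

As $k$ is even, $\lceil q/2\rceil\le k/2$ for all $q\le k$. By Lemmas 1 and 2(c), every $M_q$ is estimated within $\eta$. This is the only use of parity.

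The $(r+1)$th eigenvalue of each estimate is at most $\eta$. Thus $M_q$ compressed to $E_q^\perp$ has norm at most $2\eta$ and rank at most $r$. Projecting one tensor index at a time gives
$$\|\Lambda_{q,h}-\Lambda_{q,h}|_{E_q}\|_F^2\le q\,\mathrm{Tr}\{(I-P_{E_q})M_q\}\le2kr\,\ell^{-4r-2}.$$

For $n\ge n_0$, the cell in Lemma C.1 is a union of at most $\ell^{2r}$ slices. Hence $\|\Lambda_{q,h}\|_F\ge\lambda\ell^{-2r}$ for some $q$ and $h$. Increasing $n_0$ if necessary, some $w\in\mathcal N(E_q)$ then satisfies
$$\big|\Lambda_{q,h}[w^{q-1}]\big|\ge\big|\Lambda_{q,h}[w^q]\big|\ge\frac{\lambda\ell^{-2r}}{4C_0}\ge2\ell^{-2r-1}.$$

All errors in step 3 are $\lesssim\rho_n$ by Lemma 3, hence at most $\ell^{-2r-1}$. So the longest estimate has $|\hat\zeta|\ge\ell^{-2r-1}$. Lemma C.2 gives $|(I-P)V_\perp\hat\zeta|\lesssim\alpha_j+\rho_n$. After normalization, $\alpha_{j+1}\lesssim\alpha_j+\rho_n$.

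There are only $r$ stages, so $L(V_r,B)=2\alpha_r^2\lesssim\rho_n^2$. A union bound over the $\lesssim1$ events used gives the stated probability. ∎

## D Proof of the Upper Bound for Odd Leaps

*Proof of Lemma 5.* Convexity is immediate. Put $A=\sqrt d/\tau$.

*Sensitivity.* Let $D,D'$ differ in record 1. By symmetry, it suffices to bound $R_D(S)-R_{D'}(S)$ when $R_D(S)>0$. Let $\tilde{\mathbb E}$ be a maximizer for $D$.

Since $k\le4m$, we have $\pm\psi_k\le Cg^2$. Hence $|\tilde{\mathbb E}[s_i\psi_k(z_i)]|\le Cg(\ell)^2$. The objective is positive and $\|S\|_F\le2$, so
$$A\,\tilde{\mathbb E}\Theta^2\le Cg(\ell)^2+2\lesssim1.$$
Substituting $s_1=0$ in every polynomial yields a pseudo-expectation that is feasible for $D'$. The first term of the objective changes by $\lesssim1/n$. The seminorm $(\tilde{\mathbb E}\Theta^2)^{1/2}$ increases by at most $g(\ell)/n$. So the objective falls by $\lesssim1/n+\sqrt A/n+A/n^2\lesssim\sqrt A/n$.

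*Lower bound.* W.h.p. $|Px_i|\le\ell$ for all $i$. For unit $v\in U$, evaluation at $\pm v$ with every $s_i=1$ is then feasible. By Lemma E.1(b), its penalty is $\lesssim Ad^m/n\le\tau$. As $k$ is odd, Lemma E.2 gives the required bound.

*Upper bound.* Fix a feasible $\tilde{\mathbb E}$. Put $\bar s_i=1-s_i$, $\Omega=n^{-1}\sum_i\bar s_ig(z_i)$ and $y=(\tilde{\mathbb E}\Theta^2)^{1/2}$. Since $\Omega+\Theta=n^{-1}\sum_ig(z_i)-\bar g$, Lemma E.1(b) gives
$$(\tilde{\mathbb E}\Omega^2)^{1/2}\lesssim\sqrt{d^m/n}+y.$$
Modulo the constraints, $\bar s_i$ and $e_i=\bar s_iz_i^{2m}$ are squares, and so are their products. Cauchy–Schwarz and (E.1) below give
$$\begin{aligned}\tilde{\mathbb E}\Big(\sum_i\bar s_i\chi_iz_i^k\Big)^2&\le\tilde{\mathbb E}\Big|\sum_i\chi_ie_ix_i\Big|^2\lesssim d\,\tilde{\mathbb E}\sum_iz_i^{4m}+\sqrt d\,\tilde{\mathbb E}\sum_{i\ne j}e_ie_j\\&\lesssim d(n+d^{2m})+\sqrt d\,n^2\,\tilde{\mathbb E}\Omega^2.\end{aligned}$$
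The lower-order terms of $\psi_k$ are bounded by $Cg$. Their average over the discarded records is therefore at most $C\tilde{\mathbb E}\Omega$ in absolute value. Using $n\ge d^{k/2}/\tau^2$, we obtain
$$\Big|\tilde{\mathbb E}\frac1n\sum_i\bar s_i\chi_i\psi_k(z_i)\Big|\lesssim\tau+d^{1/4}y.$$
Together with Lemma E.2, this bounds the objective at $S=\Lambda_{k,h}$ by
$$C\ell^C(\tau+d^{1/4}y)-\sqrt d\,y^2/\tau.$$
Its maximum over $y$ is $\lesssim\tau$. ∎

*Proof of Lemma 6.*

*Privacy.* Let $\Delta_t$ bound the sensitivity of the discrepancies used for $Q_t$. Lemma 5 gives $\Delta_0\lesssim d^{1/4}/n$. For $t\ge1$, Lemma 1 and the shrinking step give $\Delta_t\lesssim\omega_{t-1}/n$ for every value of $W_{t-1}$.

We have $\theta/2\le\sigma_{T-1}\sqrt d\le\theta$ and $1/\theta\lesssim1$. Hence
$$\Delta_t\lesssim\sigma_t\sqrt d/n\quad(t<T),\qquad\Delta_T\lesssim1/n.$$
By Lemma 2(a), $Q_T$ is $\varepsilon$-DP in the last batch.

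Batch $t<T$ influences later steps only through $W_t$. Fix the earlier outputs and two neighboring versions of this batch. By Lemma 2(b), we can couple the resulting matrices so that $\|Q_t-Q_t'\|_F\lesssim\sigma_td/n$.

For symmetric matrices $X,X'$ with eigenpairs $(\lambda_i,u_i)$ and $(\lambda'_j,u'_j)$,
$$\|f(X)-f(X')\|_F^2=\sum_{i,j}\{f(\lambda_i)-f(\lambda_j')\}^2\langle u_i,u_j'\rangle^2.$$
The ramp is $1/\theta$-Lipschitz, so $\|F_t-F_t'\|_F\lesssim\sigma_td/n$.

Use the same independent $G_t$ in both runs. By Gaussian concentration, with probability at least $1-\delta/2$,
$$\|(F_t-F_t')G_t\|_F\le\|F_t-F_t'\|_F\big\{1+\sqrt{2\log(2/\delta)}\big\}\le\frac{\varepsilon\sigma_t}{\sqrt{2K\log(2.5/\delta)}}.$$
The last step uses $n\gg d\log(1/\delta)/\varepsilon$ and $K\lesssim1$.

Condition on $(Q_t,Q_t',G_t)$ in this event. The Gaussian mechanism (Appendix E) makes the two laws of $W_t$ $(\varepsilon,\delta/2)$-indistinguishable. Averaging shows that $W_t$ is $(\varepsilon,\delta)$-DP in its batch. The batches are disjoint, so Algorithm 3 is $(\varepsilon,\delta)$-DP.

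*Accuracy.* Write $M=M_k$. With $\mathbf e_c$ the coordinate vectors, define
$$\mathcal M(X)=\sum_h\sum_{c,c'}X_{cc'}\,\mathrm{Mat}(\Lambda_{k,h}[\mathbf e_c])\,\mathrm{Mat}(\Lambda_{k,h}[\mathbf e_{c'}])^\top.$$
This linear map preserves positive semidefiniteness, and its values are supported on $U$. It satisfies
$$\mathcal M(I)=M,\qquad\mathcal M(X)=\mathcal M(PXP),\qquad\mathrm{Tr}\,\mathcal M(X)=\mathrm{Tr}(XM).$$
In particular, $\|\mathcal M(X)\|\le\|PXP\|$ for symmetric $X$. The discrepancies in step 3 target the family $\Gamma=(\Lambda_{k,h}[u])_{h,u}$, for which $M(\Gamma)=\mathcal M(W_tW_t^\top)$.

By Lemmas 5 and 2(c), w.h.p. $\|Q_0-M\|\le\theta$. Suppose $Q_t$ is within $\theta$ of a positive semidefinite matrix of rank at most $r$. Then $F_t$ has rank at most $r$, so w.h.p. no column of $W_t$ is shrunk. Concentration of an $r$-dimensional Gaussian sample covariance gives, w.h.p.,
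$$\|P(W_tW_t^\top-F_t^2)P\|\le C\sqrt{\ell/K}+\sigma_t^2\le\theta.$$
Thus $\mathrm{Tr}M(\Gamma)\le2$. By Lemma 1, the discrepancies in step 3 have error $\lesssim\omega_t\sqrt{d^m/n}\lesssim\sqrt{d^{k/2}/n}$. Lemma 2(c) therefore gives $\|Q_{t+1}-\mathcal M(W_tW_t^\top)\|\le\theta$. This continues the induction and yields
$$\|Q_{t+1}-\mathcal M(F_t^2)\|\le2\theta.\tag{D.1}$$

It remains to bound the signal lost over the rounds. Put $\gamma_t=\mathrm{Tr}\{(I-F_t^2)M\}$. The matrix $M-\mathcal M(F_t^2)$ is positive semidefinite with trace $\gamma_t$.

Let $\Pi$ project onto the eigenvectors of $Q_{t+1}$ with eigenvalue at most $2\theta$. Then $I-F_{t+1}^2\preceq\Pi$. By (D.1), $\Pi\mathcal M(F_t^2)\Pi$ has norm at most $4\theta$, and its rank is at most $r$. Hence
$$\gamma_{t+1}\le\mathrm{Tr}\{\Pi\mathcal M(F_t^2)\}+\gamma_t\le4r\theta+\gamma_t.$$
The same argument gives $\gamma_0\le3r\theta$. Therefore $\|Q_T-M\|\le2\theta+\gamma_{T-1}\le(2+4rT)\theta\le\eta$. ∎

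*Proof of Theorem 3.* For $q<k$ we have $\lceil q/2\rceil\le m$, so Lemmas 1 and 2 apply as before. Lemma 6 supplies a private estimate of $M_k$ within $\eta$. The proofs of Lemma 4 and Theorem 2 then apply unchanged. For the last claim, $Q_0$ is within $\theta\le\eta$ of $M_k$. Its privacy loss is $\lesssim d^{5/4}/n$ by Lemmas 5 and 2(a). ∎

## E Technical Lemmas

We use the following published results.

- **Matrix Bernstein and Azuma inequalities** (Tropp, 2012). Let $X_i$ be symmetric $p\times p$ matrices.
  - If they are independent and centered with $\|X_i\|\le b$, then $\mathbb P(\|\sum X_i\|\ge t)\le2p\exp\{-t^2/(2\|\sum\mathbb EX_i^2\|+2bt/3)\}$.
  - If they are martingale differences with $X_i^2\preceq A_i^2$ for fixed $A_i$, the bound is $2p\exp\{-t^2/(8\|\sum A_i^2\|)\}$.
- **Symmetrization** (van der Vaart and Wellner, 1996, Lemma 2.3.7). For i.i.d. $X_i$, independent uniform signs $\sigma_i$ and $t^2\ge8n\sup_f\mathrm{Var}f(X_1)$,
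$$\mathbb P\Big(\sup_f\Big|\sum_i\{f(X_i)-\mathbb Ef\}\Big|>t\Big)\le4\,\mathbb P\Big(\sup_f\Big|\sum_i\sigma_if(X_i)\Big|>t/4\Big).$$
- **Isoperimetry** (Bakry and Ledoux, 1996). Call $\mu$ $\kappa$-strongly log-concave if its density is $e^{-\kappa|x|^2/2}$ times a log-concave function. Then the closed $t$-neighborhood $E^t$ of a Borel set satisfies $\mu(E^t)\ge\Phi\{\Phi^{-1}(\mu(E))+t\sqrt\kappa\}$.
- **Strassen's theorem** (1965). If $\nu(E)\le\mu(E^t)$ for all closed $E$, then $\mu$ and $\nu$ have a coupling at distance at most $t$ almost surely.
- **Gaussian mechanism** (Dwork and Roth, 2014). For $\varepsilon<1$, the laws $N(u,\sigma^2I)$ and $N(u',\sigma^2I)$ are $(\varepsilon,\delta)$-indistinguishable if $|u-u'|\le\varepsilon\sigma/\sqrt{2\log(1.25/\delta)}$.

Let $\phi_m(x)$ list the orthonormal multivariate Hermite polynomials of degree at most $m$. For $j\le m$, put $p_j(v)=\mathbb E[(v^\top x)^j\phi_m(x)]$. This is a vector of polynomials of degree $j$, and
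$$(v^\top x)^j=\phi_m(x)^\top p_j(v),\qquad|p_j(v)|^2=(2j-1)!!\,|v|^{2j}.$$

**Lemma E.1.** Fix a function $c$ with $|c|\le1$, and put $c_i=c(x_i,\tilde y_i)$. The following hold w.h.p.

(a) For $m\le k$, the matrix $X=n^{-1}\sum_ic_i\phi_m(x_i)\phi_m(x_i)^\top-\mathbb E[c\,\phi_m\phi_m^\top]$ satisfies $\|X\|\lesssim\sqrt{d^m/n}+d^m/n$.

(b) Let $m\le\lceil k/2\rceil$, $n\ge d^m$, $j\le2m$ and $l\le k$. For every unit $w$ and every $\tilde{\mathbb E}$,
$$\tilde{\mathbb E}\Big[(w^\top v)^{2l}\Big\{\frac1n\sum_ic_iz_i^j-\mathbb E[c\,(v^\top x)^j]\Big\}^2\Big]\lesssim\frac{d^m}n.$$

*Proof.* Restrict each summand to the event $\|x_i\|_\infty\le\ell$, on which $|\phi_m(x_i)|^2\lesssim d^m$. The probability of any change and the resulting bias are smaller than every power of $1/n$. Since $\mathbb E\phi_m\phi_m^\top=I$, each summand has norm and matrix variance $\lesssim d^m$. Matrix Bernstein gives (a).

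In (b), the expression in braces is $p_{j_1}^\top Xp_{j_2}$, where $j_1+j_2=j$ and $j_1,j_2\le m$. Modulo $|v|^2=1$, both $\|X\|^2|p_{j_1}|^2|p_{j_2}|^2-(p_{j_1}^\top Xp_{j_2})^2$ and $1-(w^\top v)^{2l}$ are sums of squares. ∎

For $k=2m+1$, Gaussian tail bounds and part (a) with degree $2m$ give, w.h.p.,
$$\max_i|x_i|^2\lesssim d,\qquad\max_{i\ne j}|x_i^\top x_j|\lesssim\sqrt d,\qquad\sup_{\tilde{\mathbb E}}\tilde{\mathbb E}\sum_iz_i^{4m}\lesssim n+d^{2m}.\tag{E.1}$$

**Lemma E.2.** Let $k=2m+1\ge3$ and $n\ge d^{k/2}$. W.h.p., every $\tilde{\mathbb E}$ satisfies
$$\Big|\tilde{\mathbb E}\Big[\frac1n\sum_i\chi_i\psi_k(z_i)-\langle\Lambda_{k,h},v^{\otimes k}\rangle\Big]\Big|\lesssim\sqrt{d^{k/2}/n}.$$

*Proof.* Lemma E.1(b) handles every monomial of $\psi_k$ except $z^k$. The functions $\chi\,\tilde{\mathbb E}(v^\top x)^k=\chi\,\phi_k(x)^\top\tilde{\mathbb E}p_k$ have second moment at most $\tilde{\mathbb E}|p_k|^2\le C$. By symmetrization, it suffices to bound $\tilde{\mathbb E}\sum_i\sigma_i\chi_iz_i^k$.

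Put $A_i=\phi_m(x_i)\phi_m(x_i)^\top$, so that $z_i^{2m}=p_m^\top A_ip_m$. By Cauchy–Schwarz,
$$\Big(\tilde{\mathbb E}\sum_i\sigma_i\chi_iz_i^k\Big)^2\le\tilde{\mathbb E}\Big|\sum_i\sigma_i\chi_iz_i^{2m}x_i\Big|^2\le\tilde{\mathbb E}\sum_i|x_i|^2z_i^{4m}+C\Big\|\sum_i\sigma_i\chi_iA_i\otimes X_i\Big\|,$$
where $X_i=\sum_{j<i}\sigma_j\chi_j(x_i^\top x_j)A_j$. By (E.1), the first term is $\lesssim dn+d^k\lesssim nd^{k/2}$.

Condition on the data. W.h.p. $\|\sum_iA_i^2\|\lesssim nd^m$, by Lemma E.1(a) and the bound $|\phi_m(x_i)|^2\lesssim d^m$. Matrix Azuma and a union bound give $\max_i\|X_i\|\le b$ w.h.p., for a fixed $b\lesssim\sqrt{nd^{m+1}}$.

The matrices $\sigma_i\chi_iA_i\otimes X_i\,\mathbf 1\{\|X_i\|\le b\}$ are martingale differences, and their squares are at most $b^2A_i^2\otimes I$. A second use of matrix Azuma bounds the last norm by $\lesssim b\sqrt{nd^m}\lesssim nd^{k/2}$. Dividing by $n^2$ and taking square roots proves the claim. ∎

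**Lemma E.3.** Let $\mu$ be $\kappa$-strongly log-concave, and suppose $e^{-\varepsilon_0}\le d\nu/d\mu\le e^{\varepsilon_0}$. Then $\mu$ and $\nu$ have a coupling at distance at most $4\varepsilon_0/\sqrt\kappa$ almost surely.

*Proof.* The function $\log\{\Phi/(1-\Phi)\}$ has derivative $\Phi'/\Phi+\Phi'/(1-\Phi)$. The normal hazard rate is increasing, so this derivative is at least $\sqrt{2/\pi}>1/2$.

If $0<\mu(E)<1$, the log-odds of $E$ under $\nu$ exceed those under $\mu$ by at most $2\varepsilon_0$. By isoperimetry,
$$\nu(E)\le\Phi\{\Phi^{-1}(\mu(E))+4\varepsilon_0\}\le\mu\big(E^{4\varepsilon_0/\sqrt\kappa}\big).$$
The cases $\mu(E)\in\{0,1\}$ are immediate. Strassen's theorem gives the coupling. ∎

## References

- Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, 123.
- Balle, B., Barthe, G., Gaboardi, M. and Geumlek, J. (2019). Privacy amplification by mixing and diffusion mechanisms. arXiv:1905.12264.
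- Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.
- Bassily, R., Smith, A. and Thakurta, A. (2014). Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*.
- Cai, T. T., Wang, Y. and Zhang, L. (2023). Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152.
- Chen, H., Sridharan, D. N. and Steurer, D. (2026). Pure privacy for structured problems in polynomial time. arXiv:2612.34609.
- Chen, S., Ding, J., Majid, M. and McKelvie, W. (2026). Computation-utility-privacy tradeoffs in Bayesian estimation. arXiv:2603.18254.
- Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
- Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.
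- Das, S., Chatterjee, S. and Batra, J. (2026). Convex basins in single-index model loss landscapes. arXiv:2605.29497.
- Diakonikolas, I., Iakovidis, G., Kane, D. M. and Zarifis, N. (2025). Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.
- Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9.
- Feldman, V., Mironov, I., Talwar, K. and Thakurta, A. (2018). Privacy amplification by iteration. *FOCS*.
- Gopi, S., Lee, Y. T. and Liu, D. (2022). Private convex optimization via exponential mechanism. arXiv:2203.00263.
- Hopkins, S. B., Kamath, G. and Majid, M. (2022). Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. *STOC*.
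- Hopkins, S. B., Kamath, G., Majid, M. and Narayanan, S. (2023). Robustness implies privacy in statistical estimation. *STOC*.
- Hopkins, S. B., Shi, J. and Steurer, D. (2015). Tensor principal component analysis via sum-of-squares proofs. *COLT*.
- Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86.
- Liu, X., Kong, W., Jain, P. and Oh, S. (2022). DP-PCA: Statistically optimal and differentially private PCA. *NeurIPS*.
- McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.
- Nissim, K., Raskhodnikova, S. and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. *STOC*.
- Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.
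- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Xia, X., Zhang, L. and Cai, Z. (2024). Differentially private sliced inverse regression: Minimax optimality and algorithm. arXiv:2401.08150.
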